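\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\vert #1\vert}
\newcommand{\babs}[1]{\big\vert #1\big\vert}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Efficient Strikes and the Implied Distribution]{The Largest Gap between Efficient Strikes Bounds the Error of the Implied Distribution under Exchangeable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{G12, C14.}
\keywords{Confidence bands, Convex minorant, Implied risk-neutral measure, Records, Superhedging.}

\begin{abstract}
Superhedging extracts from noisy CALL quotes a risk neutral distribution and a set of efficient strikes. We show that the largest gap between efficient strikes is an error bar for that distribution. Count distances in listed strikes and let the pricing errors be exchangeable. Then the probability that some quantile, truncated to the quoted range, is wrong by more than $t$ times this gap is at most $200/(t-4)!$ for each integer $t\ge11$, whatever the convex CALL function, the error law and the number of quotes. With equally spaced strikes the worst case probability is $(2+o(1))/(t+1)!$. For i.i.d.\ exponential errors we give a lower bound of the same order on the radius of any uniform confidence band, at each CALL function.
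\end{abstract}

\maketitle

\section{Introduction}

A cross section of option quotes is rarely convex in the strike. Some of the options can then be superhedged, at a lower cost, by a long position in the others. Cassese \cite{cassese} proposes to estimate the CALL function by these superhedging prices and to recover the risk neutral distribution from their slope, as in Breeden and Litzenberger \cite{breeden}. The estimate depends only on the quotes which cannot be improved upon, whose strikes are called efficient. In his S\&P 500 sample about $30\%$ of the quotes are discarded in this way.

The largest gap between efficient strikes, their \textit{mesh}, enters \cite{cassese} as a hypothesis: Theorem 3 of that paper assumes that it vanishes, together with some conditions on the errors which survive selection. The mesh, however, is observed. It is natural to ask how much it reveals, by itself and in a given sample, about the accuracy of the estimate.

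It reveals nothing about the level of prices, since adding a constant to all quotes leaves it unchanged. We find that it determines the order of the error in the implied distribution. Let $W$ be the largest distance between a true quantile and the corresponding implied one, both truncated to the quoted range, and let $m^0$ be the mesh. We count both in listed strikes. If the true CALL function is strictly convex and the pricing errors are exchangeable, then
\begin{equation}\label{intro}
\tfrac12(m^0-1)\le W\le 11\,m^0
\end{equation}
with probability at least $96\%$. The first inequality is elementary. The second one, which needs only convexity, is our main result. It requires no smoothness, no moments and no centring of the errors, and it holds for any number $n$ of quotes. For equally spaced strikes we also show that the worst case probability of $W>tm^0$ is asymptotic to $2/(t+1)!$ as $t\to\infty$.

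The difficulty is to keep $n$ out of \eqref{intro}. A large error may occur at any place and at any scale, and a union bound would make the multiplier grow with $n$. We show that a large error combined with a small mesh forces the noise to form a long descending pattern. Many rearrangements of this pattern open gaps among the efficient strikes, and those gaps almost identify the place and the scale at which the rearrangement was made. The comparison of an event with its rearrangements is the switching method of combinatorics, see e.g.\ McKay and Wormald \cite{mckay}. For the exact constant we also use R\'enyi's theorem on records \cite{renyi}.

The closest earlier work is that of Deng, Han and Sen \cite{deng}, to whom we owe the idea of normalizing the error of a convex fit by the distance between its kinks. They prove that the error in the minimizer of the convex least squares estimator, so normalized, has a pivotal limit. Their result is asymptotic, concerns one point, and assumes positive curvature and i.i.d.\ errors with exponential moments. Our bound concerns a different estimator\footnote{The superhedging price lies below all quotes, while the residuals of the least squares projection on convex, non increasing functions add up to zero. Thus, despite a remark in \cite{cassese} on the first step of A\"it-Sahalia and Duarte \cite{duarte}, the two agree only if every quote is efficient.}, holds in finite samples and covers all quantiles at once. For i.i.d.\ continuous errors we also give a finite sample counterpart of their interval for one quantile.

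In production theory the superhedging price is known as the data envelopment estimator of a frontier, and its pointwise limit law was found by Gijbels, Mammen, Park and Simar \cite{gijbels}. That the vertices of a random convex hull carry information on its error goes back to Efron \cite{efron}. For one-sided errors with a power law at their endpoint, adaptive estimators and uniform rates are due to Jirak, Meister and Rei{\ss} \cite{jirak} and to Drees, Neumeyer and Selk \cite{drees}. A finite sample band for a convex median curve was constructed from sign tests by D\"umbgen \cite{duembgen}. It allows arbitrary independent errors with median zero. For smooth curves and regular errors its width is $O_P((\log n/n)^{2/5})$, which corresponds to $(\log n/n)^{1/5}$ for slopes. With equally spaced strikes, curvature bounded away from zero and i.i.d.\ uniform errors, our radius is $O_P((\log n/n)^{1/3})$, although the procedure is not told the error law. We assess optimality at each single function, in the spirit of Cai, Chen and Zhu \cite{cai}, who treat Gaussian noise. In recent work on options, Liang et al.\ \cite{liang} use superhedging to tighten quotes and Zhuang \cite{zhuang} derives sharp bounds on crash probabilities from bid and ask prices. Those bounds are deterministic and use both sides of the market. We know of no earlier bound of the kind of \eqref{intro}.

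Section \ref{sec option} fixes the notation. Section \ref{sec estimate} contains the main inequality, its exact asymptotic form and the interval for one quantile. In section \ref{sec mesh} we ask whether narrower bands exist and when the mesh vanishes. The proofs are collected in the Appendix.

\section{Option Pricing}\label{sec option}

Options are quoted at the non random strikes $0\le k_1<\ldots<k_n$, with $n\ge2$, and we write $J=[k_1,k_n]$. By a CALL function we mean a continuous, convex, non increasing function $F:\R_+\to\R_+$. The quotes are
\begin{equation}\label{model}
q_i=F(k_i)+\eps_i\qquad i=1,\ldots,n
\end{equation}
Let $q^0$ be the greatest convex, non increasing function on $J$ such that $q^0(k_i)\le q_i$ for all $i$. For positive quotes and an underlying with full support, $q^0(k)$ is the cost of superhedging the option with strike $k$ by long positions in the quoted ones, see \cite[section 3]{cassese}. We keep the definition for quotes of any sign. The strike $k_i$, or its index $i$, is \textit{efficient} if $q^0(k_i)=q_i$. The first strike is always efficient. The function $q^0$ is affine between consecutive efficient strikes and constant after the last one.

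Distances are measured through the function $\iota:J\to[1,n]$ which satisfies $\iota(k_i)=i$ and is affine in between. The \textit{mesh} $m^0$ is the least integer $m$ such that any $m$ consecutive indices include an efficient one. If the strikes are equally spaced with step $M$, we write $M^0=Mm^0$. This is the mesh of \cite{cassese}, except that we also count the gaps at the ends of the quoted range.

The true and the implied risk neutral measures are given by right derivatives,
\begin{equation*}
\nu(x>k)=-D^+F(k)\quad\text{and}\quad\nu^0(x>k)=-D^+q^0(k)\qquad k_1\le k<k_n
\end{equation*}
For $p\in\R$ let $\xi(p)$ and $\xi^0(p)$ be the smallest minimizers over $J$ of $F(k)+pk$ and of $q^0(k)+pk$, respectively. For $k_1\le k<k_n$,
\begin{equation}\label{quantile}
\xi(p)\le k\quad\text{if and only if}\quad\nu(x>k)\le p
\end{equation}
and likewise for $\xi^0$ and $\nu^0$. Thus $\xi$ and $\xi^0$ are the upper quantile functions, truncated to $J$. Both equal $k_n$ when $p<0$. Our measure of the estimation error is
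\begin{equation}\label{W}
W=\sup_{p\ge0}\babs{\iota\big(\xi^0(p)\big)-\iota\big(\xi(p)\big)}
\end{equation}
With equally spaced strikes $MW=\sup_p\abs{\xi^0(p)-\xi(p)}$, a truncated Wasserstein distance of order $\infty$.

\begin{lemma}\label{lemma basic}
(i) For $p\ge0$, $\xi^0(p)$ is the smallest strike which minimizes $q_i+pk_i$, and it is efficient. (ii) If $F$ is strictly convex on $J$, then $W\ge(m^0-1)/2$.
\end{lemma}

\section{Estimating the Risk Neutral Distribution}\label{sec estimate}

\subsection{A Uniform Band}
Some restriction on the errors is needed, since a convex trend in them could not be told from a change in $F$. We use either of the following.

\begin{assumption}\label{ass exch}
The vector $(\eps_1,\ldots,\eps_n)$ is exchangeable.
\end{assumption}

\begin{assumption}\label{ass comp}
The errors are independent and there is $\kappa\ge1$ such that $P(\eps_i\le u)\le\kappa P(\eps_j\le u)$ for all $i,j$ and all $u\in\R$.
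\end{assumption}

Assumption \ref{ass exch} allows atoms, heavy tails, and a common random shift or scale. Assumption \ref{ass comp} is meant for ask prices whose markup depends on liquidity. It holds with $\kappa=\max_is_i/\min_is_i$ if $\eps_i$ is uniform on $[0,s_i]$, or if it is exponential with mean $s_i$. Neither assumption covers centred uniform errors whose range varies with the strike, such as those simulated in \cite{cassese}.

\begin{theorem}\label{th band}
Let the strikes and the CALL function be arbitrary and let $t\ge11$ be an integer. Under Assumption \ref{ass exch},
\begin{equation}\label{band exch}
P(W>tm^0)\le\frac{200}{(t-4)!}
\end{equation}
Under Assumption \ref{ass comp},
\begin{equation}\label{band comp}
P(W>tm^0)\le576\,\kappa^2\exp\Big(-\frac{t-8}{4\kappa}\Big)
\end{equation}
\end{theorem}

The bound \eqref{band exch} is below $4\%$ for $t=11$ and below $0.5\%$ for $t=12$. With equally spaced strikes it follows from \eqref{quantile} that, on the event $\{W\le tm^0\}$,
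\begin{equation}\label{band nu}
\nu^0(x>k+tM^0)\le\nu(x>k)\le\nu^0(x>k-tM^0)
\end{equation}
for all $k_1+tM^0\le k<k_n-tM^0$. This is a simultaneous confidence band for the prices of digital options. It involves no bandwidth and no correction for selection.

The band carries over to the smooth estimator $q^h$ of \cite{cassese}. The spline payoff used there is an average of CALL payoffs with strikes in $[k-h,k+h]$, with weights invariant under translation, and the superhedging price is linear on convex payoffs \cite[Lemma 1 and Theorem 1]{cassese}. Hence $q^h$ is the convolution of $q^0$ with a probability density on $[-h,h]$. Away from the ends of $J$, \eqref{band nu} therefore holds for the measure implied by $q^h$ if $tM^0$ is replaced by $tM^0+h$.

\subsection{The Worst Case}
The factorial decay in \eqref{band exch} is the true one. Denote by $\beta(t)$ the supremum of $P(W>tm^0)$ over all $n$, all equally spaced strikes, all CALL functions and all errors satisfying Assumption \ref{ass exch}.

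\begin{theorem}\label{th sharp}
For each integer $t\ge1$ we have $\beta(t)\ge2/(t+1)!$, and
\begin{equation}\label{sharp}
\lim_{t\to\infty}(t+1)!\,\beta(t)=2
\end{equation}
The same holds if the supremum is restricted to i.i.d.\ errors.
\end{theorem}

The lower bound comes from a market with only $t+3$ strikes. To first order, then, no larger market is more misleading than this one. At the $95\%$ level the best universal integer multiplier lies between $4$ and $11$. We have not determined it.

\subsection{A Single Quantile}
In a short cross section a band of radius $11m^0$ may cover most of $J$. If only one quantile is needed, as for Value at Risk, it is enough to look at the efficient strikes next to the estimate.

\begin{theorem}\label{th local}
Let the strikes and the CALL function be arbitrary and the errors i.i.d.\ with a continuous distribution function. Fix $p\ge0$ and integers $r,c\ge1$, and write $\xi^0(p)=k_j$. Let $d^-$ and $d^+$ be the distances from $j$ to the $r$-th efficient index on its left and on its right, equal to $\infty$ if there is no such index. Then
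\begin{equation}\label{local}
P\Big(j-(c+1)d^-\le\iota\big(\xi(p)\big)\le j+(c+1)d^+\Big)\ge1-\frac{r+1}{r!\,c^r}
\end{equation}
\end{theorem}

The choice $r=5$, $c=1$ gives a simple rule: count five efficient strikes on each side of the estimate and double the two distances. The resulting interval has coverage at least $95\%$. With six strikes the coverage exceeds $99\%$.

\section{Properties of the Mesh}\label{sec mesh}

\subsection{Optimality}
Fix the strikes, $\lambda>0$ and $\kappa\ge1$. Let $\mathscr M$ be the family of models \eqref{model} in which $F$ is any CALL function and the errors are independent and non negative, with
\begin{equation*}
P(\eps_i>u)=\exp\Big(-\int_0^u\lambda_i(v)dv\Big)\qquad\text{for some}\quad\lambda\le\lambda_i(\cdot)\le\kappa\lambda
\end{equation*}
If $\kappa=1$ the errors are exponential and their law is known. Since $1-e^{-\kappa\lambda u}\le\kappa(1-e^{-\lambda u})$, Assumption \ref{ass comp} holds throughout $\mathscr M$.

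\begin{theorem}\label{th optimal}
Let $0<\alpha<1/2$. Let the function $\hat\xi:\R_+\to J$ and the radius $R$ be computed from the quotes and satisfy
\begin{equation}\label{honest}
P\Big(\sup_{p\ge0}\babs{\iota\big(\hat\xi(p)\big)-\iota\big(\xi(p)\big)}\le R\Big)\ge1-\alpha
\end{equation}
in every model of $\mathscr M$. Then, in every model of $\mathscr M$ and for every integer $L\ge1$,
\begin{equation}\label{optimal}
P\big(m^0\ge2L\text{ and }R<L/2\big)\le2\alpha\Big(2+\log\frac1{2\alpha}\Big)
\end{equation}
\end{theorem}

Thus $P(R\ge L/2)$ is at least $P(m^0\ge2L)$, up to a term which vanishes with $\alpha$. By Theorem \ref{th band}, a multiple of $m^0$ depending only on $\alpha$ and $\kappa$ does satisfy \eqref{honest}. In this sense the mesh has the order of the best possible radius at each CALL function and for each $n$. We make no such claim for other errors, e.g.\ Gaussian ones.

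\subsection{Convergence}
Theorem \ref{th band} also permits us to decide when the mesh vanishes.

\begin{theorem}\label{th convergence}
Fix $J$ and a CALL function which is strictly convex on $J$. Let the strikes be equally spaced and the errors i.i.d.\ with a fixed law, whose support has lower endpoint $\ell\ge-\infty$. As $n\to\infty$ the following are equivalent:
\begin{enumerate}
\item[(i)] $M^0\to0$ in probability;
\item[(ii)] $\sup_p\abs{\xi^0(p)-\xi(p)}\to0$ in probability;
\item[(iii)] $\min_{i\le n}\eps_i-c_n\to0$ in probability for some constants $c_n$.
\end{enumerate}
Assume moreover that $\ell>-\infty$ and that, for some $a,c>0$, the function $F(k)-ck^2$ is convex on $J$ and $P(\eps_1\le\ell+u)\ge cu^a$ for all small $u>0$. Then the quantities in (i) and (ii) are $O_P\big((\log n/n)^{1/(2a+1)}\big)$.
\end{theorem}

Condition (iii) holds whenever $\ell>-\infty$. If $\ell=-\infty$, by a theorem of Gnedenko \cite{gnedenko} it holds exactly when $P(\eps_1\le u-\eta)/P(\eps_1\le u)\to0$ as $u\to-\infty$, for each $\eta>0$. The implied distribution is thus consistent under uniform or Gaussian errors and inconsistent under Laplace or Student errors. The rate in the last claim is the one which \cite{drees} leads us to expect for slopes. Here it is attained by a confidence band which does not use $a$ and remains valid when no such $a$ exists.

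Prices behave differently. For $k\in J$ we have $F(k)+\min_i\eps_i\le q^0(k)\le\min\{q_i:k_i\le k\}$, so that $q^0(k)\to F(k)+\ell$ in probability when $k>k_1$. With centred, non degenerate uniform errors, for example, the mesh vanishes and the implied distribution converges to the true one, while prices converge to a wrong limit.

\appendix
\section*{Mathematical Appendix}

We call \textit{run} a set of consecutive indices in $\{1,\ldots,n\}$.

\section*{Results from section \ref{sec option}}

\begin{proof}[\textbf{Proof of Lemma \ref{lemma basic}}]
Let $j$ be the smallest minimizer of $q_i+pk_i$ and $V$ the minimum. For small $\eta>0$ the function $V-pk+\eta(k_j-k)^+$ is convex, non increasing and below the quotes, hence below $q^0$. It equals $q_j$ at $k_j$. This proves (i).

The function $q^0$ is affine on some $[k_a,k_b]$ with $b-a\ge m^0-1$ and $b>a$. Let $-p$ be its slope there. Then $\xi^0(p)\le k_a$, while $\xi^0(p')\ge k_b$ for all $p'<p$. Strict convexity makes $\xi$ continuous on $\R$, and negative values of $p$ do not change the supremum in \eqref{W}. Letting $p'\uparrow p$ we get $2W\ge b-a$.
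\end{proof}

\section*{Results from section \ref{sec estimate}}

\begin{lemma}\label{lemma run}
If $W>L$ for an integer $L\ge1$, there are $p\in\R$ and a run of $L+1$ indices along which one of the following holds:
\begin{enumerate}
\item[(R)] $F(k_i)+pk_i$ is non decreasing and $q^0(k_i)+pk_i$ is strictly decreasing;
\item[(L)] $F(k_i)+pk_i$ is non increasing and $q^0(k_i)+pk_i$ is strictly increasing.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $p\ge0$ such that $\xi^0(p)=k_j$ and $\abs{j-\iota(\xi(p))}>L$. If $\xi(p)<k_j$, then (R) holds along $j-L,\ldots,j$. Otherwise, along $j,\ldots,j+L$ the first sequence is strictly decreasing and the second one non decreasing. A small increase of $p$ then gives (L).
\end{proof}

Let $\mathcal R$ be the event that (R) holds for some $p$ along some run of $tm^0+1$ indices. In bounding $P(\mathcal R)$ we shall not use that $F$ and $q^0$ are monotone, only that they are convex and that $q^0$ lies below the quotes. Reversing the strike axis, each of our bounds applies to (L) as well. By Lemma \ref{lemma run}, twice that bound dominates $P(W>tm^0)$.

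\subsection*{Windows and holes}
Fix $t\ge11$ and put $T=t-2$ and $\eta=1/(T+1)$. Define $b_0=1$ and $b_{l+1}=\lfloor(1+\eta)b_l\rfloor+1$. Then $b_{l+1}>(1+\eta)b_l$. Moreover, for each integer $m\ge1$ the least $b_l\ge m$ is at most $(1+\eta)(m-1)+1\le(1+\eta)m$.

A \textit{block} of length $b$ is a run of the form $\{ab+1,\ldots,(a+1)b\}$ with $a$ an integer. A \textit{window} $w$ is the union of $T$ adjacent blocks $w_1,\ldots,w_T$, numbered from left to right, with a common length $b(w)\in\{b_0,b_1,\ldots\}$. Let $p_w$ be the number for which $F(k_i)+p_wk_i$ takes the same value at the first two indices of $w$. For $i\in w$ and $s=1,\ldots,T$ write
\begin{equation*}
G_i=F(k_i)+p_wk_i,\quad Y_i=G_i+\eps_i,\quad U_s=\min_{i\in w_s}Y_i,\quad e_s=\min_{i\in w_s}\eps_i
\end{equation*}
The sequence $G_i$ is non random and, by convexity, non decreasing on $w$. Therefore, for any vector of errors,
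\begin{equation}\label{U e}
U_s>U_{s+1}\quad\text{implies}\quad e_s>e_{s+1}
\end{equation}

A run $I$ is a \textit{hole of order $b$} if it contains $b$ consecutive indices $i$ such that each point $(k_i,q_i)$ lies strictly above the chord joining two quotes with indices in $I$, one on each side of $i$. This property depends only on the errors in $I$. A hole of order $b$ is a hole of each lower order, and its existence implies $m^0>b$. Define the events
\begin{align*}
A_w&=\{U_1>U_2>\ldots>U_T\}\\
B_w&=\{U_1\le U_2>U_3\}\cap\{U_{T-2}\le U_{T-1}>U_T\}\\
C_w&=\{\text{every hole of order }b(w)\text{ meets }w\}
\end{align*}
The events $A_w$ and $B_w$ depend only on the errors in $w$, and $C_w$ only on those outside $w$. On $B_w$ both $w_1\cup w_2\cup w_3$ and $w_{T-2}\cup w_{T-1}\cup w_T$ are holes of order $b(w)$. To see this, take the chord through the minimizers of $Y$ in the two outer blocks of each triple.

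\begin{lemma}\label{lemma window}
On $\mathcal R$ there is a window $w$ with $b(w)\ge m^0$ such that $A_w\cap C_w$ occurs and
\begin{equation}\label{record}
Y_i<Y_{i'}\quad\text{and}\quad\eps_i<\eps_{i'}\qquad\text{whenever }i,i'\in w,\ i'<i\text{ and }i\text{ is efficient}
\end{equation}
\end{lemma}

\begin{proof}
Choose $b=b_l$ with $m^0\le b\le(1+\eta)m^0$. The run in (R) has more than $tm^0\ge(T+1)b$ elements, so it contains a window $w$ with $b(w)=b$. Since $F(k_i)+pk_i$ is non decreasing on $w$ we have $p_w\le p$, and $q^0(k_i)+p_wk_i$ is strictly decreasing on $w$. For $i,i'$ as in \eqref{record},
\begin{equation*}
Y_i=q^0(k_i)+p_wk_i<q^0(k_{i'})+p_wk_{i'}\le Y_{i'}
\end{equation*}
and $\eps_i<\eps_{i'}$ follows from $G_{i'}\le G_i$. Each block of $w$ contains an efficient index, so $A_w$ occurs. There is no hole of order $b\ge m^0$, so $C_w$ occurs.
\end{proof}

The next lemma is deterministic. It is the reason why $n$ does not appear in our bounds.

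\begin{lemma}\label{lemma count}
For each vector of errors there are at most $72$ windows $w$ for which $B_w\cap C_w$ occurs.
\end{lemma}

\begin{proof}
Among such windows choose one, $w^*$, with the largest block length $b^*$. Its first three and its last three blocks are holes of order $b^*$. Any window $w$ of the family meets both of them, by $C_w$. Hence $w$ contains the run $I$ formed by the $T-6$ middle blocks of $w^*$ and by one further index on each side.

Let $b=b(w)$ be $l$ steps below $b^*$ in the sequence $b_0,b_1,\ldots$, so that $b^*\ge(1+l\eta)b$. Since $T\ge9$ we have $(T-6)\eta\ge3/10$, and
\begin{equation*}
\frac{\abs I}{b}>(T-6)(1+l\eta)\ge T-6+\frac{3l}{10}
\end{equation*}
Thus $I$ meets at least $T-5+\lfloor3l/10\rfloor$ blocks of length $b$. At most $(6-\lfloor3l/10\rfloor)^+$ windows with this block length contain them all. The sum over $l\ge0$ is $4\cdot6+3\cdot5+3\cdot4+4\cdot3+3\cdot2+3\cdot1=72$.
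\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th band}}]
Suppose that a number $\rho$ satisfies
\begin{equation}\label{switch}
P(A_w\cap C_w)\le\rho\,P(B_w\cap C_w)\qquad\text{for every window }w
\end{equation}
By Lemmas \ref{lemma window} and \ref{lemma count}, $P(\mathcal R)\le\rho\sum_wP(B_w\cap C_w)\le72\rho$, and so $P(W>tm^0)\le144\rho$. It remains to find $\rho$.

\textit{Assumption \ref{ass exch}.} For a permutation $\sigma$ of $\{1,\ldots,T\}$, let $\eps^\sigma$ be obtained by placing in $w_s$ the errors of $w_{\sigma(s)}$, in their original order, and leaving the errors outside $w$ in place. Let $U^\sigma_s$ be the new block minima of $Y$. Since $G$ is non decreasing, $U_s^\sigma\ge U_{\sigma(s)}$ if $\sigma(s)\le s$, and $U^\sigma_s\le U_{\sigma(s)}$ if $\sigma(s)\ge s$. On $A_w$ we have $e_1>\ldots>e_T$, by \eqref{U e}. Applying \eqref{U e} to $\eps^\sigma$ as well, we obtain on $A_w$
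\begin{equation}\label{rules}
\begin{split}
\sigma(s)>\sigma(s+1)&\quad\text{implies}\quad U^\sigma_s\le U^\sigma_{s+1}\\
\sigma(s)\le s<\sigma(s+1)&\quad\text{implies}\quad U^\sigma_s\ge U_{\sigma(s)}>U_{\sigma(s+1)}\ge U^\sigma_{s+1}
\end{split}
\end{equation}
Consequently $\eps\mapsto\eps^\sigma$ sends $A_w\cap C_w$ into $B_w\cap C_w$ whenever
\begin{equation*}
\sigma(1)>\sigma(2),\quad\sigma(2)\le2<\sigma(3),\quad\sigma(T-2)>\sigma(T-1),\quad\sigma(T)=T
\end{equation*}
There are $(T-3)(T-3)!/2$ such permutations with $\sigma(2)=1$ and $(T-4)(T-3)!/2$ with $\sigma(2)=2$. The corresponding images of $A_w\cap C_w$ are disjoint, because $\sigma$ can be read from the ranking of the block minima of $\eps^\sigma$. By exchangeability each has probability $P(A_w\cap C_w)$. So \eqref{switch} holds with $1/\rho=(t-11/2)(t-5)!$. Since $144(t-4)/(t-11/2)<200$ for $t\ge11$, we get \eqref{band exch}.

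\textit{Assumption \ref{ass comp}.} Now $U_1,\ldots,U_T$ and $C_w$ are independent. Let $\Phi_s$ be the distribution function of $U_s$. If $i\in w_s$ and $i'\in w_{s+1}$, then
\begin{equation*}
P(Y_{i'}\le u)\le\kappa P(\eps_i\le u-G_{i'})\le\kappa P(Y_i\le u)
\end{equation*}
For $a_i\in[0,1]$ the function $\theta\mapsto1-\prod_i(1-\theta a_i)$ is concave on $[0,1]$ and vanishes at $0$. Therefore
\begin{equation*}
\Phi_s(u)\ge1-\prod_{i'\in w_{s+1}}\big(1-P(Y_{i'}\le u)/\kappa\big)\ge\Phi_{s+1}(u)/\kappa
\end{equation*}
Since $E\Phi_{s+1}(U_{s+1})\ge1/2$, we deduce
\begin{equation}\label{ascent}
P(U_s\le U_{s+1})=E\Phi_s(U_{s+1})\ge\frac1{2\kappa}
\end{equation}
Two non decreasing functions of $U_2$ have non negative covariance, so that
\begin{equation*}
P(U_1\le U_2>U_3)=E\big[\Phi_1(U_2)\Phi_3(U_2-)\big]\ge\frac1{2\kappa}P(U_2>U_3)
\end{equation*}
and similarly for the last three blocks. Apply \eqref{ascent} to $\lfloor(T-5)/2\rfloor$ disjoint adjacent pairs among $U_4,\ldots,U_{T-2}$:
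\begin{align*}
P(A_w)&\le P(U_2>U_3)P(U_{T-1}>U_T)\Big(1-\frac1{2\kappa}\Big)^{\lfloor(T-5)/2\rfloor}\\
&\le4\kappa^2\exp\Big(-\frac{t-8}{4\kappa}\Big)P(B_w)
\end{align*}
This gives \eqref{switch}, and hence \eqref{band comp}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th sharp}}]
\textit{Lower bound.} Take $n=t+3$, $k_i=i$ and
\begin{equation*}
F(k)=4(3/2-k)^++4(n-1/2-k)^+
\end{equation*}
The function $F(k)+4k$ is constant on $[3/2,n-1/2]$ and larger by $2$ at $k=1$ and $k=n$. Let $\eps_i=V_i^\theta$, with $V_i$ independent and uniform on $(0,1)$. Consider the event that $\eps_2,\ldots,\eps_{n-1}$ are monotone and that adjacent terms differ by a factor larger than $2$. As $\theta\to\infty$ its probability tends to $2/(t+1)!$. On this event the sequence $q_i+4i$ is convex, with increments smaller than $3$. Thus $q_i$ is convex and decreasing, and $m^0=1$. If the errors decrease, then $\xi(4)=3/2$ and $\xi^0(4)=n-1$. If they increase, then $\xi(p)=n-1/2$ and $\xi^0(p)=2$ for $p$ slightly below $4$. In both cases $W\ge t+1/2$.

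For the upper bound it suffices to prove $P(\mathcal R)\le(1+o(1))/(t+1)!$, uniformly over the models considered. We split $\mathcal R$ according to the mesh.

\textit{The case $m^0\ge2$.} Let $w$ be a window with $b=b(w)\ge2$, and consider the errors in its $S=T-6$ middle blocks. Call \textit{record} a term of this sequence which is strictly smaller than all the preceding ones. Let $D_w$ be the event that any $b$ consecutive terms include a record, and let
\begin{equation*}
A'_w=\{U_1>U_2>U_3\}\cap\{U_{T-2}>U_{T-1}>U_T\}
\end{equation*}
By Lemma \ref{lemma window}, on $\mathcal R\cap\{m^0\ge2\}$ the event $D_w\cap A'_w\cap C_w$ occurs for some such window. Exchange the errors of $w_1$ with those of $w_2$, and the errors of $w_{T-2}$ with those of $w_{T-1}$. The argument for \eqref{rules}, applied to each triple, shows that this sends $A'_w$ into $B_w$. Hence $P(A'_w\cap C_w)\le P(B_w\cap C_w)$.

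Conditionally on $A'_w\cap C_w$ the $Sb$ middle errors are exchangeable. Break their ties at random, which can only add records. Their ranks are then a uniform permutation. By \cite{renyi}, the events that the $i$-th term is a record are independent, with probability $1/i$. In particular there is no record in positions $i+1,\ldots,i'$ with probability $i/i'$. The $s$-th middle block thus contains a record with probability $1/s$, and all of them do with probability $1/S!$. The latter event contains $D_w$, and conditionally on it the blocks remain independent.

Put $a=\lceil b/2\rceil$. Under this further conditioning, the probability that there is no record in the last $b-a$ positions of block $s$ nor in the first $a$ positions of block $s+1$ is
\begin{equation*}
\frac ab\cdot\frac{sb}{sb+a}\cdot\frac{b-a}b\ge\frac19
\end{equation*}
because $a(b-a)/b^2\ge2/9$ for $b\ge2$. This occurrence excludes $D_w$. Using disjoint pairs of blocks, $P(D_w\mid A'_w\cap C_w)\le(8/9)^{\lfloor S/2\rfloor}/S!$. By Lemma \ref{lemma count},
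\begin{equation}\label{m ge 2}
P(\mathcal R,\ m^0\ge2)\le\frac{72\,(8/9)^{\lfloor(t-8)/2\rfloor}}{(t-8)!}=o\Big(\frac1{(t+1)!}\Big)
\end{equation}

\textit{The case $m^0=1$.} Put $N=t+1$. For a run $w$ of $N$ indices let $E_w$ be the set of error vectors for which $m^0=1$ and $w$ is the leftmost run of $N$ indices satisfying (R) for some $p$. Number the indices so that $w=\{1,\ldots,N\}$ and define $p_w$, $G$ and $Y$ as for windows. Since strikes are equally spaced, the increments $g_i=G_{i+1}-G_i$ satisfy $0\le g_1\le\ldots\le g_{N-1}$. On $E_w$ the whole sequence of quotes is convex and, as in Lemma \ref{lemma window},
\begin{equation}\label{steps}
\eps_i-\eps_{i+1}>g_i\ge0\qquad i=1,\ldots,N-1
\end{equation}

Fix $r\ge3$ and let $N>r^2$. Call a permutation $\sigma$ of $w$ \textit{good} if $\sigma(i)>r$ for all $i\le r$ and if $\sigma(v-1)>\sigma(v)<\sigma(v+1)$ for some $1<v<r$. Exactly $2^{r-1}$ orderings of $r$ numbers have no interior local minimum. The proportion of good permutations is therefore at least $1-r^2/N-2^{r-1}/r!$. Let $\eps^\sigma_i=\eps_{\sigma(i)}$ on $w$ and $\eps_i^\sigma=\eps_i$ elsewhere. We claim that the sets $\{\eps^\sigma:\eps\in E_w\}$ are pairwise disjoint as $w$ and the good permutation $\sigma$ vary.

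Suppose that $\eps^\sigma=\tilde\eps^{\tilde\sigma}$, where $\eps\in E_w$, $\tilde\eps\in E_{\tilde w}$ and, without loss of generality, $\tilde w=w+d$ with $d\ge0$. By \eqref{steps}, $\tilde\eps$ is obtained from $\eps^\sigma$ by sorting its distinct values on $\tilde w$ in decreasing order. If $d=0$ this gives $\tilde\eps=\eps$ and $\tilde\sigma=\sigma$. Let then $d\ge1$, and write $Y^\sigma=G+\eps^\sigma$ and $\tilde Y=G+\tilde\eps$, with $G$ the sequence attached to $w$. We have $Y^\sigma_{v-1}<Y^\sigma_v$ and, since $\sigma(v+1)>\sigma(v)>v$,
\begin{equation*}
Y^\sigma_v-Y^\sigma_{v+1}=\eps_{\sigma(v)}-\eps_{\sigma(v+1)}-g_v>g_{\sigma(v)}-g_v\ge0
\end{equation*}
So $Y^\sigma$ is not convex at $v$. As $\tilde Y$ is convex and agrees with $Y^\sigma$ up to position $d$, necessarily $d\le v<r$. In $\eps^\sigma$ the value $\eps_1$ sits at a position of $w$ larger than $r$, hence inside $\tilde w$. Thus $\tilde\eps_{d+1}\ge\eps_1$. Moreover $\sigma(d)\ge r+1\ge d+2$ and $\tilde\eps_{d+2}<\tilde\eps_{d+1}$. It follows that
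\begin{equation*}
\tilde Y_{d+1}-\tilde Y_d\ge\eps_1-\eps_{\sigma(d)}\ge\eps_{d+1}-\eps_{d+2}>g_{d+1}>\tilde Y_{d+2}-\tilde Y_{d+1}
\end{equation*}
which contradicts the convexity of $\tilde Y$. The claim is proved.

By exchangeability we conclude that
\begin{equation*}
N!\,\big(1-r^2/N-2^{r-1}/r!\big)\,P(\mathcal R,\ m^0=1)\le1
\end{equation*}
Combine this with \eqref{m ge 2}, and let first $t$ and then $r$ tend to $\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th local}}]
Write $G_i=F(k_i)+pk_i$, $Y_i=G_i+\eps_i$ and $z=\iota(\xi(p))$. By Lemma \ref{lemma basic}, $j$ is the a.s.\ unique minimizer of $Y$. Let $V=Y_j$ and $\Lambda(u)=-\log P(\eps_1>u)$, and put $X_i=\Lambda(\eps_i)$ and $h_i=\Lambda(V-G_i)$. The $X_i$ are independent standard exponential variables. Conditionally on $(j,V)$, so are the variables $X_i-h_i$ with $i\ne j$. Since $P(V>u)=\exp(-\sum_i\Lambda(u-G_i))$ is continuous in $u$, the sum $S=\sum_{i=1}^nh_i$ is standard exponential too.

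Condition on $(j,V)$. The interval cannot fail if $j=z$. We treat $j>z$, the case $j<z$ being symmetric. Failure then implies $d^-\le D$, where $D=\lfloor(j-z)/(c+1)\rfloor$, so we may assume $D\ge1$. Let
\begin{equation*}
I=\{j-(c+1)D,\ldots,j-D-1\},\qquad I'=\{j-D,\ldots,j-1\},\qquad\mu=\min_{i\in I}X_i
\end{equation*}
Along $I\cup I'$ the sequence $G_i$ is non decreasing and $q^0(k_i)+pk_i$ is strictly decreasing, so \eqref{record} holds on this run. Up to a null set, failure therefore provides indices $i_1<\ldots<i_r$ in $I'$ such that $\mu>X_{i_1}>\ldots>X_{i_r}\ge0$. The variables $X_i$ with $i\in I'$ are conditionally independent of $\mu$ and have densities bounded by $1$. Given $(j,V,\mu)$, the probability of failure is thus at most
\begin{equation*}
\binom Dr\frac{\mu^r}{r!}\le\frac{(cD\mu)^r}{c^r(r!)^2}
\end{equation*}
Put $S'=\sum_{i\in I}(\mu-h_i)^+$. Since $\abs I=cD$, we have $cD\mu\le S+S'$. Given $(j,V)$, the probability of $\mu>u$ is $\exp(-\sum_{i\in I}(u-h_i)^+)$, so that $S'$ is standard exponential. Whatever the value of $(j,V)$, the conditional probability of failure is therefore at most
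\begin{equation*}
\frac1{c^r(r!)^2}\int_0^\infty(S+s)^re^{-s}ds
\end{equation*}
The expected value of the integral is the $r$-th moment of a sum of two independent standard exponential variables, namely $(r+1)!$.
\end{proof}

\section*{Results from section \ref{sec mesh}}

\begin{proof}[\textbf{Proof of Theorem \ref{th optimal}}]
Fix a model of $\mathscr M$ and write $H=\{R<L/2\}$. Let $s$ range over the indices $1,1+L,1+2L,\ldots$ with $s+L\le n$. Let $F_s$ be the CALL function obtained by replacing $F$ with its chord on $[k_s,k_{s+L}]$, and
\begin{equation*}
E_s=\{q_i\ge F_s(k_i)\text{ for all }s<i<s+L\}
\end{equation*}
These events are independent and have positive probability. If $m^0\ge2L$, then $q^0$ is affine on some $[k_a,k_b]$ with $b-a\ge2L-1$, hence on some $[k_s,k_{s+L}]$. The errors being non negative, $q^0\ge F$, so $q^0\ge F_s$ on that interval. Therefore $\{m^0\ge2L\}\subset\bigcup_sE_s$.

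Conditionally on $E_s$, the variables $q_i-F_s(k_i)$ are independent and non negative, and their hazard rates are translates of the $\lambda_i$. So $P(\cdot\mid E_s)$ is the law of the quotes in a model of $\mathscr M$ with CALL function $F_s$. Compare it with the model having the same errors and the CALL function $F_s(k)+\eta(k_n-k)^+$, where $\eta>0$. If $-p$ is the slope of the chord, the quantile at level $p+\eta/2$ is at most $k_s$ in the first model and at least $k_{s+L}$ in the second one. On $H$ the band misses at least one of the two. Since the errors have densities, the total variation distance between the two laws vanishes as $\eta\to0$. By \eqref{honest}, $P(H\mid E_s)\le2\alpha$.

Let $\theta=\log(1/(2\alpha))$. If $\sum_sP(E_s)\le\theta+1$, then $P(H\cap\bigcup_sE_s)\le2\alpha(\theta+1)$. Otherwise choose a subfamily whose probabilities add up to a number in $[\theta,\theta+1]$. By independence, the probability that none of its events occurs is at most $e^{-\theta}=2\alpha$. Hence $P(H)\le2\alpha(\theta+1)+2\alpha$.
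\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th convergence}}]
The quantity in (ii) is $MW$. Theorem \ref{th band} shows that (i) implies (ii). Lemma \ref{lemma basic} gives $M^0\le2MW+M$, and hence the converse. Write $\mu_n=\min_{i\le n}\eps_i$.

\textit{(iii) implies (ii).} For small $\delta>0$ let $\gamma(\delta)>0$ be the minimum of $F(k-\delta)+F(k+\delta)-2F(k)$ subject to $[k-\delta,k+\delta]\subset J$. Suppose that $\xi^0(p)=k_j>x+2\delta$, where $p\ge0$ and $x=\xi(p)$, and put $G(k)=F(k)+pk$. By Lemma \ref{lemma basic}, for each $k_i\in[x,x+\delta]$,
\begin{equation*}
\eps_i-\eps_j\ge G(k_j)-G(k_i)\ge G(x+2\delta)-G(x+\delta)\ge\gamma(\delta)
\end{equation*}
The case $k_j<x-2\delta$ is symmetric. Thus
\begin{equation}\label{high run}
MW>2\delta\quad\text{implies}\quad\eps_i\ge\mu_n+\gamma(\delta)\text{ along a run of }\lfloor\delta/M\rfloor\text{ indices}
\end{equation}
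Cover $\{1,\ldots,n\}$ by successive runs of length $N=\lfloor\delta/(2M)\rfloor$, of which only the last two may overlap. For fixed $\delta$ their number is bounded. By (iii) the minimum error in each of them, and hence $\mu_n$, is $c_N+o_P(1)$. The run in \eqref{high run} contains one of them, so $P(MW>2\delta)\to0$.

\textit{(ii) implies (iii).} Fix $x$ in the interior of $J$ and $p=-D^+F(x)$, so that $\xi(p)=x$, and define $G$ as above. Given $\eta>0$, take two adjacent runs of $N=\lfloor\delta n\rfloor$ indices, the first consisting of the $N$ strikes closest to $x$. Choose $\delta\in(0,1)$ so small that $G\le G(x)+\eta$ on both for large $n$. Let $\mu'$ and $\mu''$ be their minimum errors, which are independent copies of $\mu_N$. With probability tending to $1$ the strike $\xi^0(p)$ belongs to the first run, and then $\mu'\le\mu''+\eta$. By symmetry $P(\abs{\mu'-\mu''}>\eta)\to0$. If $c_N$ is a median of $\mu_N$,
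\begin{equation*}
P(\abs{\mu_N-c_N}>\eta)\le2P(\abs{\mu'-\mu''}>\eta)\to0
\end{equation*}
As $n$ grows, $N$ takes all large integer values. This proves (iii).

Under the additional assumptions $\gamma(\delta)\ge2c\delta^2$ and $\mu_n\ge\ell$. For small $\delta$, \eqref{high run} gives
\begin{equation*}
P(MW>2\delta)\le n\exp\big(-c^{1+a}\delta^{2a}\lfloor\delta/M\rfloor\big)
\end{equation*}
Since $M=(k_n-k_1)/(n-1)$, the right hand side vanishes for $\delta=C(\log n/n)^{1/(2a+1)}$ with $C$ large. The rate for $M^0$ follows from $M^0\le2MW+M$.
\end{proof}

\end{document}
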